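\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\D}{\mathsf D}
\newcommand{\dist}{\operatorname{dist}}

\title{Flow Matching Maps from General Sources:\\ Logarithmic Stability and Its Sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching assigns to each target distribution a deterministic map from noise to data. Whether this map can be learned from samples depends on how sensitive it is to the target, and existing stability bounds require the target to be regular. We determine the worst-case sensitivity for general sources and arbitrary targets in the unit ball of $\R^d$. If the source has an $L$-Lipschitz score and a finite second moment, two flow matching maps are $O(\varepsilon)$-close in $L^1$ whenever their targets are within Wasserstein distance
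\[
\exp\big(-\widetilde O(R_\varepsilon\sqrt{Ld})\big),
\]
where $R_\varepsilon$ is the root-mean-square norm of the source over its upper $\varepsilon$-tail. In every fixed dimension $d\ge2$, the exponent is optimal up to logarithmic factors in $1/\varepsilon$. The lower bound uses targets with four atoms and a smooth source within a constant factor of a Student's $t$ density. For this source, learning the flow matching map takes exponentially many samples, although the corresponding optimal transport maps can be learned at the parametric rate. In contrast, Student's $t$ sources themselves, and Gaussian mixtures with a shared covariance, give H\"older stable maps for all bounded targets.
\end{abstract}

\section{Introduction}\label{sec:intro}

Flow matching \citep{lipman,liu,albergo} generates data by drawing a seed from a source density $\rho$ on $\R^d$ and solving the ordinary differential equation (ODE)
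\begin{equation}\label{eq:fm}
\frac{\dd x_t}{\dd t}=v_t(x_t),\qquad v_t(x)=\E\big[X-Z\mid(1-t)Z+tX=x\big],\qquad t\in[0,1).
\end{equation}
Here $Z\sim\rho$ and $X\sim\mu$ are independent, and $\mu$ is the target distribution. Sending $x_0$ to $\lim_{t\uparrow1}x_t$ defines the \emph{flow matching map} $T_\mu$, which transports $\rho$ to $\mu$.

Many uses of a flow model depend on this map, and not only on the law of its output. Distillation regresses a one-step generator on it, and data-to-data translation uses it to decide which output belongs to which input. Diffusion models trained separately, even on disjoint datasets, have been observed to send the same seed to nearly the same image \citep{kadkhodaie,zhang}. In statistics, \citet{mena} study $T_\mu$ as an alternative to the optimal transport map that is easier to compute and to estimate. In all of these settings $\mu$ is known only approximately, so one needs to know how much $T_\mu$ moves when $\mu$ does.

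\subsection{Stability of transport maps}

For optimal transport this question is well understood. The Brenier map is a H\"older continuous function of a compactly supported target, with no regularity assumption on that target \citep{delalande}. The estimates extend to broad classes of sources and tolerate multiplying the source density by a function bounded above and below \citep{letrouit}.

Much less is known for flow matching. With a Gaussian source, $T_\mu$ is the heat flow map of \citet{kim}. \citet{cpz} proved that it is stable in relative Fisher information, and \citet{cep} obtained nearly Lipschitz stability in Wasserstein distance. Both results need one of the two targets to be regular. \citet{cpz} list the flow maps of general stochastic interpolants as an open direction. Non-Gaussian sources are of direct interest here. They are unavoidable in data-to-data translation, and Student's $t$ sources underlie Poisson flow models and heavy-tailed diffusion models \citep{xu,pandey}. The estimation rates of \citet{mena} allow such sources, but again require a regular target density. We therefore ask:
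\begin{quote}
\emph{For a general source, how stable is the flow matching map when nothing is assumed about the regularity of the target? In particular, is it H\"older stable, as optimal transport is?}
\end{quote}

\subsection{This paper}

\paragraph{Main contributions.}
We consider sources with an $L$-Lipschitz score and a finite second moment, and arbitrary targets in the unit ball.
\begin{itemize}
\item \emph{A general stability estimate.} Two maps are $O(\varepsilon)$-close in $L^1(\rho)$ as soon as
\[
\log\frac1{W_1(\mu,\mu')}\ \ge\ \widetilde O\big(R_\varepsilon\sqrt{Ld}\big).
\]
For a source with tail index $\nu>2$ we have $R_\varepsilon\lesssim\varepsilon^{-1/\nu}$. The modulus of continuity is then $\log^{-\nu}(1/W_1)$, up to iterated logarithms.
\item \emph{A matching lower bound.} H\"older stability is false in general. In every dimension $d\ge2$, we construct a smooth source comparable to a Student's $t$ density for which the dependence above on both $L$ and $\varepsilon$ is attained by targets with four atoms. Learning the map of this source to accuracy $\varepsilon$ has sample complexity $\exp(\widetilde\Theta(\sqrt L\,\varepsilon^{-1/\nu}))$.
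\item \emph{H\"older stability for standard sources.} Student's $t$ sources and Gaussian mixtures with a shared covariance are H\"older stable, uniformly over all targets in the unit ball.
\end{itemize}
Thus a bounded reweighting of the source can change the sample complexity of the map from polynomial to exponential.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the map and Section~\ref{sec:main} states the results. We discuss related work in Section~\ref{sec:related} and the main proof ideas in Section~\ref{sec:novelty}. The three theorems are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:discussion} lists what remains open. The appendix contains the remaining proofs.

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $e_i$ for the coordinate vectors, and $W_1$ for the $1$-Wasserstein distance. We identify $\rho$ with its probability measure. A prime marks an object associated with a second target $\mu'$ and never denotes a derivative. The notations $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(1/\varepsilon)$. Constants $C,c>0$ may change between occurrences, and each proof says what they depend on.

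\section{Preliminaries}\label{sec:prelim}

\paragraph{A change of time.}
Put $\tau=t/(1-t)$ and $Y_\tau=Z+\tau X$. The density of $Y_\tau$ and the posterior mean of $X$ are
\[
p_\tau(y)=\int\rho(y-\tau x)\,\mu(\dd x),\qquad
m_\tau(y)=\frac1{p_\tau(y)}\int x\,\rho(y-\tau x)\,\mu(\dd x).
\]
Since $v_t(x)=(m_\tau(x/(1-t))-x)/(1-t)$, the substitution $\Phi_\tau=x_t/(1-t)$ turns \eqref{eq:fm} into
\begin{equation}\label{eq:flow}
\frac{\dd}{\dd\tau}\Phi_\tau(z)=m_\tau(\Phi_\tau(z)),\qquad \Phi_0(z)=z,\qquad \tau\in[0,\infty).
\end{equation}
The same reduction applies to any interpolant $a_tZ+b_tX$ for which $b_t/a_t$ increases smoothly from $0$ to $\infty$. Our results therefore do not depend on the schedule.

\paragraph{The map and the distance between maps.}
We define
\[
T_\mu(z)=\lim_{\tau\to\infty}\frac{\Phi_\tau(z)}{\tau},\qquad
\D(\mu,\mu')=\int\|T_\mu(z)-T_{\mu'}(z)\|\,\rho(z)\,\dd z .
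\]
Lemma~\ref{lem:flow} below shows that the limit exists almost everywhere.

\paragraph{Invariances.}
Three symmetries follow from \eqref{eq:flow}. If $Z$ is replaced by $cZ+z_0$ with $c>0$, the new map sends $cz+z_0$ to $T_\mu(z)$, so $\D$ is unchanged. Dilating the target dilates the map. Applying the same invertible linear map to source and target conjugates $T_\mu$ by it.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}\label{ass:source}
The density $\rho$ is positive and $C^1$, has a finite second moment, and its score $s=\nabla\log\rho$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:target}
All targets are probability measures on the closed unit ball of $\R^d$.
\end{assumption}

Targets may be discrete or otherwise singular. To measure the tail of the source, let $r_\varepsilon$ solve $\Prob(\|Z\|\ge r_\varepsilon)=\varepsilon$, and set
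\[
R_\varepsilon^2=\E\big[\|Z\|^2\ \big|\ \|Z\|\ge r_\varepsilon\big]=\frac1\varepsilon\int_0^\varepsilon r_u^2\,\dd u .
\]
This is the largest conditional mean of $\|Z\|^2$ given any event of probability $\varepsilon$. We always have $\E\|Z\|^2\le R_\varepsilon^2\le\E\|Z\|^2/\varepsilon$. If $\Prob(\|Z\|\ge r)\le(M/r)^\nu$ for all $r>0$ and some $\nu>2$, then
\begin{equation}\label{eq:Rtail}
R_\varepsilon\le\sqrt{\frac{\nu}{\nu-2}}\;M\varepsilon^{-1/\nu}.
\end{equation}

The last assumption is used only for H\"older stability.

\begin{assumption}\label{ass:structure}
One of the following holds.
\begin{itemize}
\item[(a)] For some $q>d+2$ and $K<\infty$, the function $H(z,\sigma)=\sigma^{-q}\rho(z/\sigma)$ satisfies $\|\xi\|\,\|\nabla\log H(\xi)\|\le K$ for all $\xi=(z,\sigma)\in\R^d\times(0,\infty)$.
\item[(b)] For some $\alpha>0$ and $\beta\ge0$, we have $\langle s(z)-s(\tilde z),z-\tilde z\rangle\le\beta-\alpha\|z-\tilde z\|^2$ for all $z,\tilde z$.
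\end{itemize}
\end{assumption}

Condition (a) covers Student's $t$ densities with $\nu>2$ degrees of freedom, and finite mixtures of them with a common $\nu$. Condition (b) covers strongly log-concave densities and finite Gaussian mixtures with a shared covariance. These claims are checked in Appendix~\ref{app:examples}.

\subsection{Stability theory and implications}

\begin{theorem}[General sources]\label{thm:upper}
Suppose Assumptions~\ref{ass:source} and~\ref{ass:target} hold, and let $0<\varepsilon\le1/2$. If
\begin{equation}\label{eq:upper}
\log\frac1{W_1(\mu,\mu')}\ \ge\ 100\,R_\varepsilon\sqrt{L\big(d+\log(1/\varepsilon)\big)}\,\log\frac1\varepsilon,
\end{equation}
then $\D(\mu,\mu')\le7\varepsilon$.
\end{theorem}

For the lower bound, let $\mu_\delta$ put mass $(1+\delta)/4$ on each of $\pm e_1$ and mass $(1-\delta)/4$ on each of $\pm e_2$. Note that $W_1(\mu_0,\mu_\delta)\le\delta$.

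\begin{theorem}[Sharpness]\label{thm:lower}
Fix $d\ge2$ and $\nu>2$, and let $\rho_0(z)\propto(1+\|z\|^2)^{-(d+\nu)/2}$. There is a constant $C=C(d,\nu)$ such that for every $L\ge C$ there is a $C^\infty$ density $\rho$ with the following properties. It satisfies Assumption~\ref{ass:source} with constant $L$, and $\rho_0/C\le\rho\le C\rho_0$. For every $0<\varepsilon\le1/C$ there is $\delta\in(0,1/2)$ with
\begin{equation}\label{eq:lower}
\log\frac1\delta\ \ge\ \frac{\sqrt L\,\varepsilon^{-1/\nu}}{C}
\qquad\text{and}\qquad \D(\mu_0,\mu_\delta)\ge\varepsilon .
\end{equation}
\end{theorem}

The source in Theorem~\ref{thm:lower} does not depend on $\varepsilon$, so it admits no H\"older estimate with any exponent. By \eqref{eq:Rtail}, the thresholds in \eqref{eq:upper} and \eqref{eq:lower} differ by a factor $O(\log^{3/2}(1/\varepsilon))$ when $d$ and $\nu$ are fixed.

\begin{theorem}[Structured sources]\label{thm:holder}
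Under Assumptions~\ref{ass:source}--\ref{ass:structure}, there is a constant $C$ depending only on $\rho$ such that
\[
\D(\mu,\mu')\le C\,W_1(\mu,\mu')^{1/\gamma},\qquad
\gamma=\begin{cases}6K&\text{in case (a)},\\ 4+L(2d+2+\beta)/\alpha&\text{in case (b)}.\end{cases}
\]
For a Student's $t$ source with $\nu>2$ and any location and scale matrix, one can take $\gamma=6(d+\nu)$.
\end{theorem}

These theorems determine how hard the map is to learn. Suppose $\rho$ is known. Let $N(\varepsilon)$ be the least number of i.i.d.\ samples from $\mu$ with which some estimator $\widehat T$ achieves $\E\|\widehat T-T_\mu\|_{L^1(\rho)}\le\varepsilon$ for every $\mu$ on the unit ball.

\begin{corollary}[Sample complexity]\label{cor:sample}
Under Assumption~\ref{ass:source}, for $0<\varepsilon\le1/2$ and a universal constant $C$,
\[
\log N(9\varepsilon)\le C\,d\,R_\varepsilon\sqrt{L\big(d+\log(1/\varepsilon)\big)}\,\log(1/\varepsilon).
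\]
For the source of Theorem~\ref{thm:lower}, there is $c=c(d,\nu)>0$ such that $\log N(\varepsilon)\ge c\sqrt L\,\varepsilon^{-1/\nu}$ for all $\varepsilon\le c$. This lower bound holds even if the target is known to be supported on $\{\pm e_1,\pm e_2\}$. Under Assumptions~\ref{ass:source} and~\ref{ass:structure}, $N(\varepsilon)$ is at most polynomial in $1/\varepsilon$.
\end{corollary}

We comment on three points.
\begin{itemize}
\item \emph{Comparison with earlier results for flow matching.} The estimates of \citet{cpz,cep} have better moduli than ours when they apply, namely for a Gaussian source and a regular target. Theorems~\ref{thm:upper} and~\ref{thm:holder} drop both restrictions, at the price of bounded support. Theorem~\ref{thm:lower} shows that polynomial rates such as those of \citet{mena} cannot be extended to all smooth sources and all bounded targets.
\item \emph{Comparison with optimal transport.} For targets on a fixed finite set, the Brenier map is Lipschitz in $L^1(\rho)$ as a function of the weights \citep{bansil}. For the source and the four atoms of Theorem~\ref{thm:lower}, it can therefore be learned from $O(\varepsilon^{-2})$ samples. On this instance the flow matching map is exponentially harder to learn.
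\item \emph{Control of derivatives is necessary.} The proof of Theorem~\ref{thm:lower} uses a sequence of integers $n_j$, whose growth is restricted only to keep the score Lipschitz. Letting them grow faster gives $C^\infty$ sources, still comparable to $\rho_0$, that violate any prescribed modulus of continuity.
\end{itemize}

\section{Related work}\label{sec:related}

Besides the works already discussed, \citet{pierret} study the cells that flow matching from a Gaussian assigns to the atoms of a discrete target. We use their finite-length argument to define the map at the terminal time. For Brenier maps, the sharp exponent $1/3$ in $W_2$ was recently established for uniform sources on convex bodies \citep{openai}, and \citet{wang} treat log-concave sources.

Logarithmic stability estimates for ODEs with Sobolev vector fields go back to \citet{crippa}, and \citet{alberti} constructed fields that saturate the related bounds on mixing. The proof of Theorem~\ref{thm:upper} follows the strategy of \citet{crippa}, which is to integrate a two-point inequality along pairs of trajectories. Their inequality comes from maximal functions and is combined with a bound on the compression of the flow. We instead compare the posterior laws at the two points. \citet[Lemma~5]{zhou} used such a comparison, under Assumption~\ref{ass:source}, to prove that an Euler step is injective on a set that need not be convex. Our version allows two different targets. We also use their moment bounds for the score.

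Alternating sine shears with random phases are a standard model of chaotic advection, due to \citet{pierrehumbert}. Drift inequalities for negative moments of the distance between two particles are a standard tool for it \citep{blumenthal}, and we prove the elementary version that we need. The description of Student's $t$ flows by field lines in a half-space, used in Theorem~\ref{thm:holder}, is due to \citet{xu}.

\section{Technical novelty}\label{sec:novelty}

The Lipschitz constant of $m_\tau$ can be of order $L\tau$, and accuracy $\varepsilon$ requires following the flow up to $\tau\asymp1/\varepsilon$. A direct use of Gr\"onwall's inequality therefore loses a factor $\exp(O(L/\varepsilon^2))$. The three theorems rest on three separate observations.

\paragraph{A two-point inequality across two targets.}
We place the posterior of $X$ given $Y_\tau=y$ and the posterior of $X'$ given $Y'_\tau=y'$ on a common coupling of $\mu$ and $\mu'$. This bounds $\|m_\tau(y)-m'_\tau(y')\|$ by posterior moments of the first model at $y$ and of the second model at $y'$. No intermediate point appears. Each moment is evaluated along its own flow, whose marginals are known, so its average is a moment of the source.

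\paragraph{Programming shears into the source.}
Flow matching fields are highly constrained, and it is not evident that they can mix. For the target $\mu_\delta$, a particle at $y$ sees the source only at the four points $y\pm\tau e_1$ and $y\pm\tau e_2$. It is at rest when the four density values agree. We write patterns $f_1,f_2$ on a plateau of the source so that, in the clock $u=\tau-y_1-y_2$, the flow is exactly
\[
\frac{\dd y_1}{\dd u}=\frac{1+\delta}4f_1(u,y_2),\qquad
\frac{\dd y_2}{\dd u}=\frac{1-\delta}4f_2(u,y_1).
\]
A plateau of width $r$ has room for about $r\sqrt L$ alternating shears, and it can carry mass of order $r^{-\nu}$. The shears amplify a perturbation of size $e^{-cr\sqrt L}$ to a visible one. Two dense regions of the source then send the separated particles to different atoms.

\paragraph{Quantities that bound the stretching.}
For the structured sources, the stretching rate is dominated by the derivative of a quantity that changes by only $O(\log\tau)$. Under Assumption~\ref{ass:structure}(b), this quantity is built from the log-density along the trajectory. Under Assumption~\ref{ass:structure}(a), it is the logarithm of the noise level, provided that the two trajectories are compared at equal values of a field-line parameter instead of at equal times.

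\section{Analysis}\label{sec:analysis}

\paragraph{Preparation.}
The first lemma collects the basic properties of the flow. It is proved in Appendix~\ref{app:flow}.

\begin{lemma}[The flow]\label{lem:flow}
Let $\rho$ be positive and $C^1$ with $\E\|Z\|<\infty$, and let Assumption~\ref{ass:target} hold. Then each $\Phi_\tau$ is a $C^1$ diffeomorphism of $\R^d$ that pushes $\rho$ to $p_\tau$, and
\begin{equation}\label{eq:liouville}
\frac{\dd}{\dd\tau}\log p_\tau(\Phi_\tau(z))=-\operatorname{div}m_\tau(\Phi_\tau(z)).
\end{equation}
The map $T_\mu$ is defined almost everywhere, pushes $\rho$ to $\mu$, and satisfies
\begin{equation}\label{eq:terminal}
\E\|T_\mu(Z)-\Phi_S(Z)/S\|\le\E\|Z\|/S\qquad\text{for all }S>0 .
\end{equation}
If $X_1,X_2$ are independent draws from the law of $X$ given $Y_\tau=y$, then
\begin{equation}\label{eq:jacobian}
\nabla m_\tau(y)=\tfrac12\E\big[(X_1-X_2)\big(s(y-\tau X_1)-s(y-\tau X_2)\big)^\top\big].
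\end{equation}
\end{lemma}

\begin{lemma}[{\citealp[Lemma~2]{zhou}}]\label{lem:score}
Under Assumption~\ref{ass:source}, $\E\exp(\|s(Z)\|^2/(4L))\le2^{d/2}$ and $L\,\E\|Z-\E Z\|^2\ge d$.
\end{lemma}

Set $G(z)=\|s(z)\|+\sqrt L$. For an event $E$ of probability $\varepsilon\in(0,1]$, Lemma~\ref{lem:score} and Jensen's inequality give $\E[\|s(Z)\|^2\mid E]\le4L\log(2^{d/2}/\varepsilon)$. Hence
\begin{equation}\label{eq:G}
\E[G(Z)^2\mid E]\le G_\varepsilon^2,\qquad G_\varepsilon\coloneqq3\sqrt{L\big(d+\log(1/\varepsilon)\big)} .
\end{equation}

Given two targets, write $W=W_1(\mu,\mu')$. Let $(X,X')$ be an optimal coupling, independent of $Z$, and let $Y'_\tau=Z+\tau X'$. Define
\begin{gather*}
U_\tau(y)=\E[G(Z)^2\mid Y_\tau=y]^{1/2},\qquad V_\tau(y)=\E[\|Z\|^2\mid Y_\tau=y]^{1/2},\\
F_\tau(y)=\E\big[\|X-X'\|\,(1+2\tau G(Z))\mid Y_\tau=y\big].
\end{gather*}
Define $U'_\tau,V'_\tau,F'_\tau$ in the same way, conditioning on $Y'_\tau$. By independence,
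\begin{equation}\label{eq:Fmean}
\E F_\tau(Y_\tau)=\E F'_\tau(Y'_\tau)=W\big(1+2\tau\,\E G(Z)\big).
\end{equation}

\begin{lemma}[Two-point inequality]\label{lem:twopoint}
Suppose Assumptions~\ref{ass:source} and~\ref{ass:target} hold. For $\tau\ge0$ and $\|y-y'\|\le1$,
\begin{align*}
\|m_\tau(y)-m'_\tau(y')\|\le{}&\frac{\|y-y'\|}{1+\tau}\big(U_\tau(y)+U'_\tau(y')\big)\big(3+2V_\tau(y)+2V'_\tau(y')\big)\\
&+\frac{p_\tau(y)F_\tau(y)+p'_\tau(y')F'_\tau(y')}{\max\{p_\tau(y),p'_\tau(y')\}} .
\end{align*}
\end{lemma}

The last lemma says that random shears amplify an exponentially small difference in their strength.

\begin{lemma}[Random shears]\label{lem:shear}
Let $A=2\cdot6^4$, $n\ge4$, $\delta=16^{-n}$, $\kappa_1=1+\delta$ and $\kappa_2=1-\delta$. Let $i_1,\dots,i_n$ alternate between $1$ and $2$ with $i_n=1$, and let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,2\pi)$. Start from any $\phi=\phi'\in\R^2$. At step $k$, with $i=i_k$, update
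\[
\phi_i\leftarrow\phi_i+A\sin(\phi_{3-i}+\theta_k),\qquad
\phi'_i\leftarrow\phi'_i+A\kappa_i\sin(\phi'_{3-i}+\theta_k).
\]
After $n$ steps, $\dist(\phi_1-\phi'_1,2\pi\mathbb Z)\ge10^{-4}$ with probability at least $1/2$.
\end{lemma}

Lemmas~\ref{lem:twopoint} and~\ref{lem:shear} are proved in Appendices~\ref{app:twopoint} and~\ref{app:shear}.

\subsection{Proof of Theorem~\ref{thm:upper}}

Rescaling the source changes neither $\D$ nor $R_\varepsilon\sqrt L$, so we may assume $R_\varepsilon=1$. Then $\E\|Z\|^2\le1$. Lemma~\ref{lem:score} gives $L\ge d$, and so $G_\varepsilon\ge3$. Put $S=1/\varepsilon$ and $\Lambda=14G_\varepsilon\log(1+S)$. For a seed $z$, abbreviate $\Phi_\tau=\Phi_\tau(z)$ and $\Phi'_\tau=\Phi'_\tau(z)$, and define
\begin{align*}
\mathcal K(z)&=\int_0^S\big(U_\tau(\Phi_\tau)+U'_\tau(\Phi'_\tau)\big)\big(3+2V_\tau(\Phi_\tau)+2V'_\tau(\Phi'_\tau)\big)\frac{\dd\tau}{1+\tau},\\
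\mathcal F(z)&=\int_0^S\big(F_\tau(\Phi_\tau)+F'_\tau(\Phi'_\tau)\big)\,\dd\tau .
\end{align*}

\paragraph{Step 1: Bounding the stretching.}
Let $\mathcal A$ be any Borel set of seeds with $\rho(\mathcal A)=\varepsilon$. By Lemma~\ref{lem:flow}, the event $\{Y_\tau\in\Phi_\tau(\mathcal A)\}$ has probability $\varepsilon$. The tower property gives
\[
\frac1\varepsilon\int_{\mathcal A}V_\tau(\Phi_\tau(z))^2\rho(z)\,\dd z=\E\big[\|Z\|^2\mid Y_\tau\in\Phi_\tau(\mathcal A)\big]\le R_\varepsilon^2=1 .
\]
In the same way, \eqref{eq:G} bounds the average of $U_\tau(\Phi_\tau)^2$ over $\mathcal A$ by $G_\varepsilon^2$. Both bounds also hold for the primed quantities. By the Cauchy--Schwarz inequality, the average of $\mathcal K$ over $\mathcal A$ is at most $2G_\varepsilon\cdot7\cdot\log(1+S)=\Lambda$.

If $\{\mathcal K>\Lambda\}$ had measure at least $\varepsilon$, it would contain such a set $\mathcal A$, because $\rho$ has no atoms. This is a contradiction, so $\rho(\mathcal K>\Lambda)<\varepsilon$.

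\paragraph{Step 2: Bounding the forcing.}
By \eqref{eq:G} and \eqref{eq:Fmean}, $\E\mathcal F(Z)\le2W(S+S^2G_\varepsilon)\le4WS^2G_\varepsilon$. Since $G_\varepsilon\ge3$ and $\varepsilon\le1/2$,
\[
\Lambda+3\log\frac1\varepsilon+\log(8G_\varepsilon)\le(28+1+2)\,G_\varepsilon\log\frac1\varepsilon\le\log\frac1W,
\]
where the last step is \eqref{eq:upper}. Markov's inequality now yields
\[
\rho\big(\mathcal F>e^{-\Lambda}/2\big)\le8WS^2G_\varepsilon e^{\Lambda}\le\varepsilon .
\]

\paragraph{Step 3: Combining the bounds.}
Take a seed with $\mathcal K\le\Lambda$ and $\mathcal F\le e^{-\Lambda}/2$. The last term in Lemma~\ref{lem:twopoint} is at most $F_\tau(y)+F'_\tau(y')$. As long as $\|\Phi_\tau-\Phi'_\tau\|\le1$ and $\tau\le S$, Gr\"onwall's inequality gives $\|\Phi_\tau-\Phi'_\tau\|\le e^{\mathcal K}\mathcal F\le1/2$. By continuity, this holds on all of $[0,S]$.

The remaining seeds have measure at most $2\varepsilon$, and $\|T_\mu-T_{\mu'}\|\le2$ almost everywhere. Applying \eqref{eq:terminal} to both targets, we conclude that
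\[
\D(\mu,\mu')\le4\varepsilon+\frac1{2S}+\frac2S\le7\varepsilon. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Constants in this proof depend only on $d$ and $\nu$. The construction uses a constant $\Gamma\ge4$, which is fixed in Step~4.

\paragraph{Step 1: A local profile.}
Fix the following $C^\infty$ functions.
\begin{itemize}
\item $b:\R\to[0,2]$ is supported in $(0,1)$ and has integral $1$.
\item $\chi:\R\to[0,1]$ equals $1$ on $[-12,12]$ and vanishes outside $[-13,13]$.
\item $g:\R\to[0,1]$ is $2\pi$-periodic. With $\eta=10^{-5}$, it equals $0$ on $[-\pi+\eta,-\eta]$ and $1$ on $[\eta,\pi-\eta]$.
\item $\psi:\R^2\to[0,1]$ equals $1$ on $[-1,0]\times[-4,4]$ and vanishes outside $[-2,1]\times[-5,5]$.
\end{itemize}
Take $n\ge4$ and phases $\theta_1,\dots,\theta_{n+1}$. With $A$ and $i_k$ as in Lemma~\ref{lem:shear}, define for $i\in\{1,2\}$
\[
f_i(u,x)=\frac14\sum_{k:\,i_k=i}b\big(n(u-50)-k+1\big)\sin(16Anx+\theta_k)
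+\mathbf 1_{\{i=2\}}\,40\,b(u-52)\,g(16Anx+\theta_{n+1}).
\]
Both functions vanish unless $u\in(50,53)$. The profile is the function on $\R^d$ given by
\begin{align*}
h(z)={}&1+\chi(z_2)f_1(-z_1-z_2,z_2)+\chi(z_1)f_2(-z_1-z_2,z_1)\\
&+\Gamma\psi(z_1+100,z_2)+\Gamma\psi(z_2+200,z_1).
\end{align*}
The last two terms are supported in the \emph{traps}
\[
\mathcal T_1=\{-102\le z_1\le-99,\ |z_2|\le5\},\qquad
\mathcal T_2=\{-202\le z_2\le-199,\ |z_1|\le5\}.
\]
The four nonconstant terms of $h$ have disjoint supports. Hence $1/2\le h\le81$ outside the traps, and $1\le h\le1+\Gamma$ inside them. The first and second derivatives of $\log h$ are $O(n)$ and $O(n^2)$, uniformly in the phases.

\paragraph{Step 2: The source.}
Let $\lambda\ge1$ and $R=300\sqrt d$. For $j\ge1$, put
\[
\ell_j=\Gamma^j,\qquad n_j=\lceil\lambda\ell_j\rceil,\qquad \delta_j=16^{-n_j},\qquad c_j=10R\ell_j(e_1+e_2).
\]
Let $h_j$ be the profile with $n=n_j$, with phases to be chosen in Step~3. The ball $\mathcal B_j$ with center $c_j$ and radius $2R\ell_j$ lies in $\{12R\ell_j\le\|x\|\le17R\ell_j\}$, so these balls are disjoint.

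Let $\omega:\R^d\to[0,1]$ be smooth, equal to $1$ on $\{\|z\|\le R\}$, and supported in $\{\|z\|<2R\}$. Set $\tilde\rho=\rho_0$ outside the balls, and
\[
\tilde\rho(c_j+\ell_jz)=\big(\rho_0(c_j)h_j(z)\big)^{\omega(z)}\rho_0(c_j+\ell_jz)^{1-\omega(z)},\qquad\|z\|\le2R .
\]
The density $\rho_0$ varies by a bounded factor on each $\mathcal B_j$. Hence there is $C_1$, independent of $\Gamma$ and $\lambda$, such that
\begin{equation}\label{eq:comparable}
\rho_0/C_1\le\tilde\rho\le C_1\Gamma\rho_0\ \text{ everywhere},\qquad
\tilde\rho\le C_1\rho_0\ \text{ outside the copies of the traps in the balls }\mathcal B_j .
\end{equation}
Let $\rho$ be the normalization of $\tilde\rho$.

The Hessian of $\log\rho_0$ is bounded. The function $z\mapsto\log(\rho_0(c_j)/\rho_0(c_j+\ell_jz))$ and its first two derivatives are bounded on $\{\|z\|\le2R\}$, uniformly in $j$. Therefore
\[
\|\nabla^2\log\rho\|\le C\Big(1+\sup_j\frac{n_j^2}{\ell_j^2}\Big)\le L_0\lambda^2
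\]
for some $L_0=L_0(d,\nu,\Gamma)$. For $L\ge L_0$ we take $\lambda=\sqrt{L/L_0}$. Then $\rho$ satisfies Assumption~\ref{ass:source}.

\paragraph{Step 3: The flow performs the shears.}
Fix $j$, and consider the target $\mu_\delta$ with $\delta\in\{0,\delta_j\}$. Write $\pi_a$ for the mass of an atom $a$, and $\pi_i=\pi_{\pm e_i}$. We work in the local coordinates
\[
y(\tau)=\frac{\Phi_{\ell_j\tau}(c_j+\ell_jy(0))-c_j}{\ell_j},\qquad
\hat\rho(z)=\frac{\tilde\rho(c_j+\ell_jz)}{\rho_0(c_j)},
\]
and we follow seeds with $y(0)\in[-1/2,1/2]^d$. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:local}
\frac{\dd y}{\dd\tau}=\sum_aw_a\,a,\qquad
w_a=\frac{\pi_a\hat\rho(y-\tau a)}{\sum_{\tilde a}\pi_{\tilde a}\hat\rho(y-\tau\tilde a)} .
\end{equation}
Only the first two coordinates move. We call the four points $y-\tau a$ the \emph{probes}.

Let $u=\tau-y_1-y_2$. Suppose that
\begin{equation}\label{eq:regime}
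|y_1|,|y_2|\le12,\qquad \tau\le210,\qquad\text{and no probe lies in the interior of a trap.}
\end{equation}
Then all probes have norm at most $R$, so $\hat\rho=h_j$ at each of them. At $z=y+\tau e_i$ we have $-z_1-z_2\le24$, so $h_j(z)=1$. At $z=y-\tau e_i$ we have $-z_1-z_2=u$. If $u\ge50$, then $\tau\ge26$ and $\chi(y_i-\tau)=0$. It follows that
\[
h_j(y-\tau e_1)=1+f_1(u,y_2),\qquad h_j(y-\tau e_2)=1+f_2(u,y_1).
\]
Since $\mu_\delta$ has mean zero, \eqref{eq:local} gives
\[
\frac{\dd y}{\dd\tau}=\frac{\pi_1f_1e_1+\pi_2f_2e_2}{1+\pi_1f_1+\pi_2f_2},\qquad
\frac{\dd u}{\dd\tau}=\frac1{1+\pi_1f_1+\pi_2f_2}.
\]
The second derivative here is bounded below by a positive constant, so we may use $u$ as the clock:
\begin{equation}\label{eq:shears}
\frac{\dd y_1}{\dd u}=\pi_1f_1(u,y_2),\qquad\frac{\dd y_2}{\dd u}=\pi_2f_2(u,y_1).
\end{equation}

The bumps in $f_1$ and $f_2$ occupy disjoint intervals of $u$, so \eqref{eq:shears} can be solved exactly. The $k$-th bump moves only coordinate $i=i_k$, by the amount
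\[
\frac{\pi_i}{4n_j}\sin(16An_jy_{3-i}+\theta_k).
\]
These moves total at most $1/8$ in each coordinate. The final bump, on $u\in(52,53)$, adds $40\pi_2\,g_\star$ to $y_2$, where
\[
g_\star=g(16An_jy_1+\theta_{n_j+1}).
\]
Thus $|y_1|\le1$ and $-1\le y_2\le11$ throughout, and $\tau\le65$ while $u\le53$. No probe can reach a trap by then. So \eqref{eq:regime} holds until $u=53$, and this solution is the actual trajectory.

In the variables $\phi=16An_j(y_1,y_2)$, the trajectories for $\mu_0$ and $\mu_{\delta_j}$ from a common seed follow the two recursions of Lemma~\ref{lem:shear}. Draw all $n_j+1$ phases independently and uniformly. With probability at least $1/2$, the two final values of $\phi_1$ are at distance at least $10^{-4}$ on the circle. On this event, one trajectory has $g_\star=0$ and the other has $g_\star=1$ with conditional probability at least $(10^{-4}-4\eta)/\pi>10^{-5}$.

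By Fubini's theorem, we can therefore fix the phases of $h_j$ so that the two trajectories have $\{g_\star,g'_\star\}=\{0,1\}$ on a set of seeds $\mathcal E_j\subset[-1/2,1/2]^d$ of volume at least $5\cdot10^{-6}$.

\paragraph{Step 4: The traps determine the endpoint.}
We show that, for either target, a trajectory with $g_\star=0$ ends at $e_1$ and a trajectory with $g_\star=1$ ends at $e_2$. After $u=53$, the particle is at rest for as long as \eqref{eq:regime} holds.

Suppose $g_\star=0$, so that $|y_1|,|y_2|\le1$. The first probe to reach a trap is $z=y-\tau e_1$, which arrives at $z_1=-99$ at a time $\tau_0\in[98,100]$. By \eqref{eq:local}, $\dd z/\dd\tau=\sum_{a\ne e_1}w_a(a-e_1)$. Hence, at all times,
\begin{equation}\label{eq:cone}
\Big|\frac{\dd z_2}{\dd\tau}\Big|\le-\frac{\dd z_1}{\dd\tau}\le2\sum_{a\ne e_1}w_a .
\end{equation}
Consider the times $\tau\ge\tau_0$ at which $z_1\ge-101$. At these times $|z_2|\le3$ by \eqref{eq:cone}. Each of the other probes $z+\tau(e_1-a)$ has first coordinate at least $-3$, and its first two coordinates sum to at least $-104$. So it lies in neither $\mathcal T_1$ nor $\mathcal T_2$.

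In the original coordinates, this other probe is the point
\[
x=\ell_j\big(10R(e_1+e_2)+z+\tau(e_1-a)\big).
\]
We have $\langle e_1+e_2,e_1-a\rangle\ge0$, $\sqrt2\le\|e_1-a\|\le2$ and $\|z\|\le R$. Therefore
\[
\ell_j(9R+\tau)\le\|x\|\le\ell_j(16R+2\tau).
\]
So $x$ never lies in a ball $\mathcal B_k$ with $k<j$, and it can lie in one with $k>j$ only when $\tau\ge\Gamma$. By \eqref{eq:comparable} and the decay of $\rho_0$,
\begin{equation}\label{eq:others}
\hat\rho(y-\tau a)\le\frac{C_2(1+\Gamma\mathbf 1_{\{\tau\ge\Gamma\}})}{(1+\tau)^2}\qquad\text{for }a\ne e_1,
\end{equation}
where $C_2$ does not depend on $\Gamma$, $\lambda$, $j$ or the phases.

While $z_1\in[-101,-100]$, we have $\hat\rho(z)\ge\Gamma$. Every atom has mass at least $1/8$. By \eqref{eq:cone} and \eqref{eq:others}, the total decrease of $z_1$ within this interval is at most
\[
\frac{16C_2}{\Gamma}\int_0^\infty\frac{1+\Gamma\mathbf 1_{\{\tau\ge\Gamma\}}}{(1+\tau)^2}\,\dd\tau\le\frac{32C_2}{\Gamma}.
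\]
We now fix $\Gamma=\max\{4,64C_2\}$. Then $z_1$ never reaches $-101$. So $z$ stays bounded, and $y/\tau\to e_1$.

Suppose instead $g_\star=1$, so that $|y_1|\le1$ and $9\le y_2\le11$. The probe $y-\tau e_1$ now misses both traps. The probe $z=y-\tau e_2$ arrives at $z_2=-199$ at a time $\tau_0\in[208,210]$. Inequality \eqref{eq:cone} holds with the indices $1$ and $2$ exchanged. At times $\tau\ge\tau_0$ with $z_2\ge-201$, we therefore have $|z_1|\le3$. The other probes have second coordinate at least $7$, so they avoid both traps. The bound \eqref{eq:others} follows as before, now for $a\ne e_2$. The same integral shows that $z_2$ never crosses $[-201,-200]$, and hence $y/\tau\to e_2$.

\paragraph{Step 5: Choosing the scale.}
On $c_j+\ell_j\mathcal E_j$, the maps $T_{\mu_0}$ and $T_{\mu_{\delta_j}}$ differ by $\sqrt2$. By \eqref{eq:comparable},
\[
\D(\mu_0,\mu_{\delta_j})\ge c\,\ell_j^{\,d}\rho_0(c_j)\ge c_3\,\ell_j^{-\nu}
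\]
for a constant $c_3>0$. Given $\varepsilon\le c_3\Gamma^{-\nu}$, take the largest $j$ with $c_3\ell_j^{-\nu}\ge\varepsilon$. Then $\ell_j\ge(c_3/\varepsilon)^{1/\nu}/\Gamma$, and so
\[
\log(1/\delta_j)\ge\lambda\ell_j\ge c\sqrt L\,\varepsilon^{-1/\nu}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:holder}}

Constants in this proof depend only on $\rho$.

\paragraph{Step 1: Reduction to good seeds.}
Let $S\ge2$, and put
\[
I(z)=\int_0^S\|m_\tau(\Phi'_\tau(z))-m'_\tau(\Phi'_\tau(z))\|\,\dd\tau .
\]
Lemma~\ref{lem:twopoint} with $y=y'$ gives $p'_\tau\|m_\tau-m'_\tau\|\le p_\tau F_\tau+p'_\tau F'_\tau$. Together with \eqref{eq:Fmean}, this yields $\E I(Z)\le CS^2W$.

Call a seed $z$ \emph{good} if
\[
I(z)\le S^3W,\qquad\|z\|\le S,\qquad p_S(\Phi_S(z))\ge S^{-d-1}.
\]
The first two conditions fail with probability at most $C/S$, by Markov's inequality. The third fails with probability at most $\Prob(\|Y_S\|>2S)+C(2S)^dS^{-d-1}\le C/S$.

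We will show that $\|\Phi_S(z)-\Phi'_S(z)\|\le C$ for every good seed, provided $W\le cS^{-\gamma}$. By \eqref{eq:terminal}, this gives $\D(\mu,\mu')\le C/S$. The theorem then follows with $S=(c/W)^{1/\gamma}$. If this value is below $2$, it follows from $\D\le2$.

For both cases we need one bound on the Jacobian. Let $\mathsf v_\tau(y)=\tau\,\E[\|X-m_\tau(y)\|^2\mid Y_\tau=y]$. Then \eqref{eq:jacobian} implies
\begin{equation}\label{eq:Lv}
\|\nabla m_\tau(y)\|\le L\,\mathsf v_\tau(y)\le L\tau .
\end{equation}

\paragraph{Step 2: Case (a).}
The function $H$ is homogeneous of degree $-q$, so Euler's identity gives $K\ge q>3$. For $\xi=(x,\sigma)$ with $\sigma>0$, and $\bar a=(a,0)$, define
\[
w(\xi)=\int H(\xi-\bar a)\,\mu(\dd a),\qquad B(\xi)=-\int(\xi-\bar a)H(\xi-\bar a)\,\mu(\dd a).
\]
Assumption~\ref{ass:structure}(a) gives
\[
\|\nabla B(\xi)\|\le2Kw(\xi),\qquad\|\nabla\log w(\xi)\|\le K/\sigma .
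\]
Moreover, $B(\xi)=-w(\xi)\,(x-m_{1/\sigma}(x/\sigma),\ \sigma)$. The curve $x(\sigma)=\sigma\Phi_{1/\sigma}(z)$ has slope $(x-m_{1/\sigma}(x/\sigma))/\sigma$. Hence $(x(\sigma),\sigma)$ is, after reparametrization, an integral curve of $B$.

Let $\xi(\theta)$ and $\xi'(\theta)$ be the integral curves of $B$ and $B'$ that start from $(\Phi_1(z),1)$ and $(\Phi'_1(z),1)$. Write $\sigma(\theta)$ and $\sigma'(\theta)$ for their last coordinates, and $\Delta=\|\xi-\xi'\|$. By \eqref{eq:Lv} and Gr\"onwall's inequality on $[0,1]$, we have $\Delta(0)\le e^LI(z)\le CS^3W$. The last coordinate of $B$ gives the identity
\begin{equation}\label{eq:clock}
\int_0^\theta w(\xi(\vartheta))\,\dd\vartheta=\log\frac1{\sigma(\theta)} .
\end{equation}

Suppose $\sigma\ge1/S$ and $\Delta\le1/(4KS)$. On the segment from $\xi$ to $\xi'$, the last coordinate is at least $1/(2S)$. So $w\le2w(\xi)$ on this segment, and $\|B(\xi)-B(\xi')\|\le4Kw(\xi)\Delta$.

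Next, $\log H$ oscillates by at most $\pi K$ on the unit hemisphere. Also, $\|\xi'-\bar a\|$ varies by a factor of at most $1+4S$ as $a$ ranges over the unit ball. By homogeneity, $\max_aH(\xi'-\bar a)\le CS^Kw(\xi')$. The integrand of $B(\xi')$ is Lipschitz in $a$, with constant at most $2K$ times this maximum. Hence $\|B(\xi')-B'(\xi')\|\le CS^KWw(\xi)$. Altogether,
\[
\frac{\dd\Delta}{\dd\theta}\le4Kw(\xi)\big(\Delta+CS^KW\big).
\]
By \eqref{eq:clock} and Gr\"onwall's inequality, $\Delta\le S^{4K}(\Delta(0)+CS^KW)\le CS^{5K}W$.

If $W\le cS^{-6K}$ with $c$ small, this is at most $1/(8KS^2)$. By continuity, the estimate persists until $\sigma=1/S$. At that moment $|\sigma'-1/S|\le\Delta$. Since $\|\Phi'_\tau(z)-z\|\le\tau$, the second curve has slope at most $\|z\|+4S\le5S$ wherever its last coordinate is at least $1/(2S)$. Thus $\|x(1/S)-x'(1/S)\|\le6S\Delta\le1/S$, which says that $\|\Phi_S(z)-\Phi'_S(z)\|\le1$.

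\paragraph{Step 3: Case (b).}
Taking the trace in \eqref{eq:jacobian} and using Assumption~\ref{ass:structure}(b), we get
\[
\operatorname{div}m_\tau\ge\alpha\,\mathsf v_\tau-\frac\beta{2\tau}.
\]
Integrating the inequality $\rho(z+v)\ge\rho(z)\exp(\langle s(z),v\rangle-L\|v\|^2/2)$ over $v$ shows that $\rho\le(L/2\pi)^{d/2}$. The same bound then holds for $p_1$. For a good seed, \eqref{eq:liouville} gives
\[
\alpha\int_1^S\mathsf v_\tau(\Phi_\tau)\,\dd\tau\le\log\frac{p_1(\Phi_1)}{p_S(\Phi_S)}+\frac\beta2\log S\le C+\Big(d+1+\frac\beta2\Big)\log S .
\]

Suppose $\tau\le S$ and $\|\tilde y-y\|\le1/(4LS)$. The function $x\mapsto\log\rho(\tilde y-\tau x)-\log\rho(y-\tau x)$ has gradient of norm at most $1/4$, so it oscillates by at most $1/2$ on the unit ball. The posterior at $\tilde y$ thus has density at most $2$ with respect to the posterior at $y$. In particular, $\mathsf v_\tau(\tilde y)\le2\mathsf v_\tau(y)$.

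As long as $\|\Phi_\tau-\Phi'_\tau\|\le1/(4LS)$, we can therefore apply \eqref{eq:Lv} along the segment between the two points. Gr\"onwall's inequality gives
\[
\|\Phi_\tau-\Phi'_\tau\|\le I(z)\exp\Big(2L\int_0^S\mathsf v_r(\Phi_r)\,\dd r\Big)\le CS^{\gamma-1}W .
\]
If $W\le cS^{-\gamma}$ with $c$ small, the right side is at most $1/(8LS)$. By continuity, the estimate holds up to $\tau=S$.

The claim about Student's $t$ sources is verified in Appendix~\ref{app:examples}. \qed

\section{Discussion}\label{sec:discussion}

For sources with a Lipschitz score and polynomial tails, we have determined the worst-case modulus of continuity of the flow matching map in each fixed dimension $d\ge2$, up to iterated logarithms. The modulus is logarithmic, and four atoms suffice to attain it. The H\"older stability of Student's $t$ sources thus depends on their fine structure and does not follow from their smoothness and tail behavior alone.

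Several questions remain. The constants in our lower bound depend on $d$, so we do not know whether the factor $\sqrt d$ in Theorem~\ref{thm:upper} is necessary. The exponents in Theorem~\ref{thm:holder} are not optimized. For light-tailed sources outside Assumption~\ref{ass:structure}, the logarithmic factors in \eqref{eq:upper} decide whether H\"older stability holds, and the case of a general log-concave source is open. Finally, we have not treated dependent couplings of source and target, or interpolants with additional latent noise.

\appendix
\section{Proofs of auxiliary results}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

Since $\mu$ has compact support and $\rho$ is positive and $C^1$, both $p_\tau(y)$ and $m_\tau(y)$ are $C^1$ in $(\tau,y)$. As $\|m_\tau\|\le1$, the ODE \eqref{eq:flow} generates $C^1$ diffeomorphisms for all times.

Differentiating under the integral shows that $\nabla m_\tau(y)$ is the posterior covariance of $X$ and $s(y-\tau X)$, which is \eqref{eq:jacobian}. It also gives $\partial_\tau p_\tau+\operatorname{div}(p_\tau m_\tau)=0$, which is \eqref{eq:liouville}. By Liouville's formula, $p_\tau(\Phi_\tau(z))\det\nabla\Phi_\tau(z)=\rho(z)$. So $\Phi_\tau$ pushes $\rho$ to $p_\tau$.

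Finally,
\[
\frac{\dd}{\dd\tau}\frac{\Phi_\tau(z)}\tau=-\frac{\E[Z\mid Y_\tau=\Phi_\tau(z)]}{\tau^2}.
\]
The norm of the right side has mean at most $\E\|Z\|/\tau^2$ under $\rho$. Integrating over $[S,\infty)$ shows that the limit $T_\mu$ exists almost everywhere and satisfies \eqref{eq:terminal}. Since $\Phi_S(Z)/S$ has the law of $X+Z/S$, the limit has law $\mu$. \qed

\subsection{Proof of Lemma~\ref{lem:twopoint}}\label{app:twopoint}

Let $z,z'\in\R^d$ and $r=\|z-z'\|$. The Lipschitz score gives $\rho(z')\ge\rho(z)\exp(-\|s(z)\|r-Lr^2/2)$. Since $1-e^{-x}\le\min\{1,x\}$ and $\min\{1,Lr^2/2\}\le\sqrt L\,r$, we obtain
\begin{equation}\label{eq:oneside}
\rho(z)-\rho(z')\le\rho(z)\,G(z)\,\|z-z'\| .
\end{equation}

We drop the index $\tau$. Write $p,U,V,F$ for the values at $y$, and $p',U',V',F'$ for the values at $y'$. The claim is symmetric, so assume $p\ge p'$. Let $\Pi$ be the law of $(X,X')$. For a pair $(x,x')$, set $z=y-\tau x$ and $z'=y'-\tau x'$. The two posteriors are then $\rho(z)\Pi/p$ and $\rho(z')\Pi/p'$. With $c=m'(y')$,
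\[
p\,(m(y)-c)=\int\big[(x-c)\rho(z)-(x'-c)\rho(z')\big]\,\dd\Pi .
\]
If $\rho(z)\ge\rho(z')$, write the integrand as $(x-c)(\rho(z)-\rho(z'))+(x-x')\rho(z')$. Otherwise, write it as $(x'-c)(\rho(z)-\rho(z'))+(x-x')\rho(z)$. By \eqref{eq:oneside}, in both cases its norm is at most
\[
\rho(z)\big[G(z)\|z-z'\|\,\|x-c\|+\|x-x'\|\big]+\rho(z')\big[G(z')\|z-z'\|\,\|x'-c\|+\|x-x'\|\big].
\]

Now use $\|z-z'\|\le\|y-y'\|+\tau\|x-x'\|$. Since $\|x-c\|\le2$ and $\|x'-c\|\le2$, the terms containing $\|x-x'\|$ integrate to at most $pF+p'F'$.

For the other terms, note that $\|y'-\tau c\|=\|\E[Z\mid Y'_\tau=y']\|\le V'$. Together with $\|y-y'\|\le1$, this gives
\[
(1+\tau)\|x-c\|\le3+\|z\|+V',\qquad(1+\tau)\|x'-c\|\le3+\|z'\|+V' .
\]
By the Cauchy--Schwarz inequality, these terms integrate to at most
\[
\frac{\|y-y'\|}{1+\tau}\big[pU(3+V+V')+p'U'(3+2V')\big].
\]
Dividing by $p=\max\{p,p'\}$ proves the lemma. \qed

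\subsection{Proof of Lemma~\ref{lem:shear}}\label{app:shear}

Let $\theta$ be uniform on $[0,2\pi)$, let $a>0$ and $x\in\R$, and put $\zeta=\dist(x+a\sin\theta,2\pi\mathbb Z)$. We first show that
\begin{equation}\label{eq:smallball}
\Prob(\zeta\le t)\le t+2\sqrt{t/a}\qquad\text{for }0<t\le1 .
\end{equation}
The event says that $a\sin\theta$ lies in a periodic union of intervals of length $2t$. The density of $a\sin\theta$ is increasing on $[0,a)$. Consider the parts of these intervals that lie in $[0,a)$. The last one has mass at most $\sqrt{t/a}$, because $\Prob(\sin\theta\ge1-l)\le\sqrt{l/2}$ for all $l>0$. Each of the others has mass at most $2t/(2\pi-2t)\le t$ times the mass of the gap that follows it. The same argument applies on $(-a,0]$, and summing gives \eqref{eq:smallball}. It follows that
\begin{equation}\label{eq:negmoment}
\E\zeta^{-1/4}\le1+\int_1^\infty r^{-4}\,\dd r+\int_0^\infty\min\{1,2a^{-1/2}r^{-2}\}\,\dd r\le2+3a^{-1/4}.
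\end{equation}

Let $\Delta_k$ be the value of $\phi'_{i_k}-\phi_{i_k}$ after step $k$, with $\Delta_0=0$. Put $D_k=\max\{\delta,\dist(\Delta_k,2\pi\mathbb Z)\}$. Step $k+1$ reads the coordinate in which the two points differ by $\Delta_k$. Conditionally on the first $k$ steps, we can therefore write
\[
\Delta_{k+1}=x+a\sin(\theta_{k+1}+\vartheta),\qquad a=A\,|\kappa e^{\mathrm i\Delta_k}-1|,
\]
where $x$ and $\vartheta$ are fixed and $\kappa=1\pm\delta$. We have
\[
|\kappa e^{\mathrm i\Delta_k}-1|^2=\delta^2+4\kappa\sin^2(\Delta_k/2)\ge D_k^2/4,
\]
so $a\ge6^4D_k$. By \eqref{eq:negmoment}, $\E D_{k+1}^{-1/4}\le2+\frac12\E D_k^{-1/4}$. Hence $\E D_n^{-1/4}\le4+2^{-n}\delta^{-1/4}=5$. Markov's inequality gives $D_n\ge10^{-4}$ with probability at least $1/2$. Since $\delta<10^{-4}$ and $i_n=1$, this is the claim. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}

Let $\hat\mu$ be the empirical measure of $N$ samples, and let $0<\eta\le1$. Projecting both measures onto an $\eta/4$-net of the unit ball, with at most $(12/\eta)^d$ points, gives
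\[
\E W_1(\hat\mu,\mu)\le\eta/2+\sqrt{(12/\eta)^d/N}.
\]
This is at most $\eta$ once $N\ge(12/\eta)^{d+2}$.

Define $\delta$ by setting $\log(1/\delta)$ equal to the right side of \eqref{eq:upper}, and take $\eta=\varepsilon\delta$. By Theorem~\ref{thm:upper} and Markov's inequality, the estimator $T_{\hat\mu}$ has risk at most $7\varepsilon+2\varepsilon$. Since $R_\varepsilon\sqrt L\ge1$, we have $\log(12/\eta)\le2\log(1/\delta)$, and the first claim follows. Under Assumption~\ref{ass:structure}, Theorem~\ref{thm:holder} and Jensen's inequality bound the risk by $C\eta^{1/\gamma}$, which gives the last claim.

For the lower bound, apply Theorem~\ref{thm:lower} with $5\varepsilon$ in place of $\varepsilon$. We have $\mathsf{KL}(\mu_\delta\|\mu_0)\le\chi^2(\mu_\delta\|\mu_0)=\delta^2$. If $N\le1/\delta\le1/(2\delta^2)$, Pinsker's inequality shows that the two sample laws are within total variation distance $1/2$. By the triangle inequality, the risks of any estimator at $\mu_0$ and $\mu_\delta$ then sum to at least $\D(\mu_0,\mu_\delta)/2\ge5\varepsilon/2$. One of them exceeds $\varepsilon$, so $N(\varepsilon)>1/\delta$. \qed

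\subsection{Verification of the examples}\label{app:examples}

\paragraph{Student's $t$ sources.}
Take $q=d+\nu$. For location $z_0$ and scale matrix $\Sigma\succ0$,
\[
H(z,\sigma)\propto\big(\nu\sigma^2+(z-\sigma z_0)^\top\Sigma^{-1}(z-\sigma z_0)\big)^{-q/2}.
\]
This is a power of a positive definite quadratic form, so Assumption~\ref{ass:structure}(a) holds. The condition is preserved under positive combinations of such functions $H$. Each component has a bounded score with bounded derivative, so finite mixtures also satisfy Assumption~\ref{ass:source}.

For $\rho_0$ we have $H(\xi)\propto\|\xi\|^{-q}$, and hence $K=d+\nu$. Every Student's $t$ source is an affine image of $\rho_0$. By the invariances in Section~\ref{sec:prelim}, it inherits the exponent of $\rho_0$, with a different constant.

\paragraph{Gaussian mixtures.}
With a shared covariance $\Sigma\succ0$, the score is $s(z)=-\Sigma^{-1}z+\Sigma^{-1}\bar c(z)$, where $\bar c(z)$ is the posterior mean of the component center. The function $\Sigma^{-1}\bar c$ is Lipschitz, and its norm is bounded by some $M$. With $\alpha=1/(2\|\Sigma\|)$,
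\[
\langle s(z)-s(\tilde z),z-\tilde z\rangle\le-2\alpha\|z-\tilde z\|^2+2M\|z-\tilde z\|\le\frac{M^2}\alpha-\alpha\|z-\tilde z\|^2 .
\]
This is Assumption~\ref{ass:structure}(b). Strongly log-concave densities satisfy it with $\beta=0$.

\end{document}
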